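\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\X{{\mathcal X}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\D{{\mathcal D}}
\def\I{{\mathcal I}}
\def\Rate{{\mathcal R}}
\def\hTheta{\widehat\Theta}
\def\KL{{\mathrm{KL}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fnorm}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\opnorm}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\inp}[2]{\langle#1,#2\rangle}

\title{The Minimax Regret of Low-rank Matrix Bandits\\ with Heavy-tailed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
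We consider bandits whose mean rewards are linear in an unknown matrix of side at most $d$, rank $r$ and $r$-th singular value at least $s$, and whose noise has only a $(1+\delta)$ moment, $\delta\in(0,1]$. The LOTUS algorithm of Kang, Hsieh and Lee has a regret bound with leading term $d^{3/2}r^{1/2}T^{1/(1+\delta)}$ when $\delta<1$. We give a polynomial-time algorithm with regret
\[
\tilde O\Big((dr)^{\frac{1+3\delta}{2+2\delta}}T^{\frac1{1+\delta}}
+d^{\frac{2+4\delta}{1+3\delta}}\,r^{\frac{(3\delta-1)_+}{2+6\delta}}\,(T/s)^{\frac{1+\delta}{1+3\delta}}\Big),
\]
which improves both terms of their bound. We then determine the minimax regret up to logarithmic factors, jointly in $d$, $r$, $s$ and $T$, when $2\le r\le d/2$ and the arm sets may depend on the past. The result gives the price of not knowing the singular subspaces at every horizon, and the dependence of this price on the rank changes form at $\delta=1/3$. If $r$ and $s$ are unknown, the same bounds hold up to an additive burn-in term. This lowers the exponent of $T$ for the rank-agnostic LOTUS from $\frac{1+\delta}{1+2\delta}$ to the optimal $\frac1{1+\delta}$.
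\end{abstract}

\section{Introduction}
Many sequential decisions concern pairs, such as a user and a product, or a drug and a protein. The low-rank matrix bandit~\cite{jun,lu} describes each option by a $d_1\times d_2$ matrix $X$ with mean reward $\inp{X}{\Theta^*}$, where $\Theta^*$ has small rank $r$. With $d=\max\{d_1,d_2\}$, the parameter has about $dr$ degrees of freedom. The agent does not know its row and column spaces, however, so it is unclear whether the problem is as easy as a linear bandit of dimension $dr$.

Kang, Hsieh and Lee~\cite{khl} introduced the version with heavy-tailed rewards, called LowHTR, in which the noise has only a bounded $(1+\delta)$ moment. Their main result~\cite[Theorem 4.3]{khl} is that the LOTUS algorithm, given $r$ and the $r$-th singular value $D_{rr}$ of $\Theta^*$, and after a sufficiently long warm-up, has regret
\begin{equation}\label{eq:lotus}
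\tilde O\Big(d^{\frac32}r^{\frac12}T^{\frac1{1+\delta}}
+d^{\frac{2+4\delta}{1+3\delta}}\big(rT/D_{rr}^2\big)^{\frac{1+\delta}{1+3\delta}}\Big).
\end{equation}
Their lower bound is $\Omega((dr)^{\delta/(1+\delta)}T^{1/(1+\delta)})$, and without knowledge of $r$ their upper bound grows as $T^{(1+\delta)/(1+2\delta)}$. They left open both the dependence on the dimensions and the gap for unknown rank.

To state our answer, let $s\le D_{rr}$ be positive and define, for $k\in[r]$,
\begin{equation}\label{eq:rates}
F=(dr)^{\frac{1+3\delta}{2+2\delta}}T^{\frac1{1+\delta}},\qquad
A_k=d\,(dk)^{\frac\delta{1+\delta}}T^{\frac1{1+\delta}},\qquad
B_k=d^{\frac{2+4\delta}{1+3\delta}}\,k^{\frac{3\delta-1}{2+6\delta}}\,(T/s)^{\frac{1+\delta}{1+3\delta}},
\end{equation}
and
\begin{equation}\label{eq:minimax}
\Rate(T)=\min\Big\{T,\;F+\max_{k\in[r]}\min\{A_k,B_k\}\Big\}.
\end{equation}
The term $F$ is the cost of a linear problem of dimension $dr$. The other terms concern an error in $k$ directions of the singular subspaces. Learning that error while playing costs $A_k$, and making it harmless by exploring beforehand costs $B_k$.

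We make four contributions.
(1) We construct an estimator that truncates the rewards at many levels and thereby controls each singular value of its error.
(2) We use it in an algorithm called MUSE. In polynomial time, MUSE has regret $\tilde O(F+\max_kB_k)$. With $s=D_{rr}$, this is smaller than~\eqref{eq:lotus} by a factor of at least $\sqrt{d/r}$ in the first term and at least $(\sqrt r/D_{rr})^{(1+\delta)/(1+3\delta)}$ in the second. No warm-up is needed. With unrestricted computation, MUSE has regret $\tilde O(\Rate(T))$.
(3) We prove a lower bound $\Omega(\Rate(T))$ at every horizon, under the assumptions of~\cite{khl} and with arm sets that may depend on the past.
(4) We remove the need to know $r$ and $s$, at an additive cost that is only polylogarithmic in $T$.

\textbf{Notations:} Put $q=(1+\delta)/\delta\ge2$, so that $1-1/q=1/(1+\delta)$. Matrices form a Euclidean space under $\inp XY=\mathrm{tr}(X^\top Y)$. On this space $X\otimes X$ is the operator $M\mapsto\inp XMX$, and $\norm X_V^2=\inp X{VX}$. A superscript $+$ denotes the pseudoinverse. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, padded with zeros. We use the norm
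\[
\norm M_{(k)}=\Big(\sum_{j\le k}\sigma_j(M)^2\Big)^{1/2}\le\min\{\fnorm M,\sqrt k\opnorm M\}.
\]
The projection of $y\in\R$ onto $[-\tau,\tau]$ is $[y]_\tau$. We write $F(N),A_k(N),B_k(N)$ for~\eqref{eq:rates} at horizon $N$. We set $A_0=0$, and an empty maximum is $0$. The constants $C,c$ and those in $\lesssim,\asymp$ depend only on $\delta$ and on the constant $\kappa$ of Assumption~\ref{as:explore}. The notation $\tilde O$ also hides powers of logarithms of $d$, the horizon and the inverse failure probability.

\section{Related Work}
\paragraph{Heavy-tailed Bandits}
Truncated means and lower bounds built from rare large rewards go back to~\cite{bubeck}. For linear bandits of dimension $p$ with changing arms, the algorithms of~\cite{shao,huang,tani} have regret $\tilde O(pT^{1/(1+\delta)})$. For a fixed arm set, Tajdini, Scarlett and Jamieson~\cite{tajdini} reduced the factor $p$ to $p^{(1+3\delta)/(2+2\delta)}$ and proved a lower bound with factor $p^{2\delta/(1+\delta)}$. Zhao, Ito and Li~\cite{zhao} matched their finite-arm upper bound for adversarial losses. Applied to vectorized matrices, \cite{tajdini} gives $d^{(1+3\delta)/(1+\delta)}T^{1/(1+\delta)}$, which beats~\eqref{eq:lotus} for small $\delta$. Our $\Rate(T)$ is smaller than this by order $(d/r)^{\delta/(1+\delta)}$ or more at every horizon. Our $F$ is their rate with $dr$ in place of $d^2$.

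\paragraph{Low-rank Matrix Bandits}
Jun et al.~\cite{jun} proposed to estimate the subspaces first and then to penalize their complement in a linear bandit. This scheme was developed in~\cite{lu,kang22,khl}, and we keep it. Under sub-Gaussian noise, Lu et al.~\cite{lu} also obtained $\tilde O(\sqrt{d^3rT})$ by aggregating over a net of low-rank matrices. Jang, Zhang and Jun~\cite{jang} sharpened the two-stage bound through an operator-norm guarantee. For unknown links and finite variance, \cite{liu} gives bounds of the optimal order when a fixed number of i.i.d.\ arms is offered in each round. None of these results improves~\eqref{eq:lotus} under infinite variance.

\paragraph{Robust Matrix Recovery}
Trace regression with heavy tails has been treated by shrinkage~\cite{fan}, by the Huber loss~\cite{yu,khl}, and as a case of general robust regression~\cite{li}. Like~\cite{jang,tajdini}, we start from unbiased one-sample estimates that invert the design covariance. Our regret analysis needs a bound on the whole spectrum of the error, and this is why we use more than one truncation level.

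\section{Preliminaries}
In round $t$ the agent sees a compact arm set $\X_t\subset\R^{d_1\times d_2}$, which may depend on the past. It picks $X_t\in\X_t$ and receives $y_t=\inp{X_t}{\Theta^*}+\eta_t$. Let $\F_t$ contain everything that precedes $y_t$, including $X_t$. As in~\cite{khl}, the noise satisfies
\[
\E(\eta_t\mid\F_t)=0,\qquad \E(|\eta_t|^{1+\delta}\mid\F_t)\le1,
\]
with $\delta\in(0,1]$ known. The matrix $\Theta^*$ has rank $r$, and $D_{rr}=\sigma_r(\Theta^*)\ge s$. The regret is
$R_T=\sum_{t\le T}\big(\max_{X\in\X_t}\inp X{\Theta^*}-\inp{X_t}{\Theta^*}\big)$.
The horizon is not given to the agent.

\begin{assumption}\label{as:explore}
Together with $\X_t$, the agent receives a distribution $\D_t$ on $\X_t$ whose second moment $\Sigma_t=\E_{X\sim\D_t}X\otimes X$ satisfies $\lambda_{\min}(\Sigma_t)\ge(\kappa d)^{-2}$, for a known constant $\kappa\ge1$.
\end{assumption}

\begin{assumption}\label{as:bounded}
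The parameter $\Theta^*$ and all arms have Frobenius norm at most $1$.
\end{assumption}

LOTUS also takes $\D_t$ as an input, and requires in addition that it be sub-Gaussian with variance parameter $O(d^{-2})$. Our upper bounds do not use this property, and our hard instances have it. Other constant bounds on the norms and on the noise reduce to ours by rescaling.

The assumptions give $\E(|y_t|^{1+\delta}\mid\F_t)\le4$. Hence, for every $\tau>0$,
\begin{equation}\label{eq:clip}
\big|\E([y_t]_\tau\mid\F_t)-\inp{X_t}{\Theta^*}\big|\le4\tau^{-\delta},\qquad
\E([y_t]_\tau^2\mid\F_t)\le4\tau^{1-\delta}.
\end{equation}
We will use $B_k=B_k(T)$ through the following identity, which is equivalent to its definition:
\begin{equation}\label{eq:fixed}
B_k=\frac{Td^2}{s\sqrt k}\Big(\frac{dk}{B_k}\Big)^{2/q}.
\end{equation}

\section{Methods}
Our algorithm, \underline{Mu}ltiscale \underline{S}ubspace \underline{E}xploration (MUSE), follows LOTUS in using batches of doubling length, each of which begins with exploration. It uses a different estimator, a different bound on the subspace error and a different exploitation routine. We describe them in this order.

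\subsection{Multiscale Matrix Estimation}
Suppose that $X_t\sim\D_t$ in $n$ consecutive rounds. Fix $\epsilon\le1/e$ and put $L=\log(2d^2/\epsilon)$. For $k\in[d]$ define
\[
\tau_k=\Big(\frac n{dk}\Big)^{\frac1{1+\delta}},\qquad
Z_k=\frac1n\sum_{t=1}^n[y_t]_{\tau_k}\Sigma_t^{-1}X_t,\qquad
\rho_k=10\kappa^2Ld\Big(\frac{dk}n\Big)^{1/q}.
\]
Let $\hTheta$ be any solution of the convex system
\begin{equation}\label{eq:estimator}
\norm{\hTheta-Z_k}_{(k)}\le\rho_k\qquad\text{for all }k\in[d],
\end{equation}
and let $\hTheta=0$ if there is none.

\begin{theorem}\label{thm:est}
With probability at least $1-\epsilon$, every matrix within Frobenius distance $\rho_1/10$ of $\Theta^*$ solves~\eqref{eq:estimator}, and
\[
\sigma_k(\hTheta-\Theta^*)\le2\rho_k/\sqrt k\qquad\text{for all }k\in[d].
\]
\end{theorem}

The proof is in Appendix~\ref{app:est}. On this event the ellipsoid method finds $\hTheta$ in polynomial time, since singular value decompositions provide a separation oracle. For $\delta<1$ the bound decays as $k^{1/q-1/2}$. The reason is that the truncation bias is bounded in Frobenius norm, so it cannot be large in many singular directions at once.

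\subsection{MUSE: Known Rank}
\textbf{Subspace Error:} Let $Q_1$ and $Q_2$ project onto the orthogonal complements of the $r$ leading left and right singular vectors of $\hTheta$. Put $\Pi X=Q_1XQ_2$. This is an orthogonal projection, and its kernel has dimension at most $2dr$. A linear model on that kernel misses only $\Pi\Theta^*$.

\begin{lemma}\label{lem:residual}
For every matrix $\hTheta$ and every $j\ge1$,
\[
\sigma_{4j-3}(\Pi\Theta^*)\le4\,\sigma_j(\hTheta-\Theta^*)^2/D_{rr}.
\]
In particular, on the event of Theorem~\ref{thm:est}, $\sigma_i(\Pi\Theta^*)\le64\rho_i^2/(is)$ for all $i\in[r]$.
\end{lemma}

The proof is in Appendix~\ref{app:residual}. The argument through Wedin's theorem in~\cite{jun,khl} has $D_{rr}^2$ in the denominator and the squared Frobenius error in the numerator. By the lemma, the $i$-th singular value contributes at most a multiple of $i^{4/q-2}$ to $\fnorm{\Pi\Theta^*}^2$. These terms are summable exactly when $\delta<1/3$, which explains the transition at that value.

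\textbf{Optimistic Experts:} To reach~\eqref{eq:minimax}, we must be able to learn the leading $k$ singular components of $\Pi\Theta^*$ during exploitation, at a cost that is \emph{added} to $F$. Algorithm~\ref{alg:lowoe} does this with one expert for each guess $G$ of these components. Expert $G$ runs a ridge regression centered at $G$ and recommends an optimistic arm. Exponential weights then choose among the experts. The recommendation of the correct expert need not be played, so its confidence width need not shrink. We therefore add the confidence width to the reward that the exponential weights maximize. This replaces the widths at the correct expert's arms by the widths at the played arms, which have a small sum.

\begin{algorithm}[ht]
\caption{Low-rank Optimistic Experts (LowOE)}\label{alg:lowoe}
\begin{algorithmic}[1]
\Require $N$, $r$, $\Pi$, $\zeta$, $\epsilon$, and a finite subset $\G$ of the Frobenius unit ball.
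\State Set $m=2dr$, $\Gamma=m(1+\log(1+N))$, $\alpha=\sqrt{\Gamma/N}$, $\tau=(N/\Gamma)^{1/(1+\delta)}$, $L=\log(2d^2/\epsilon)$.
\State Set $\beta=2+\zeta\sqrt{N/m}+8L\sqrt N\tau^{-\delta}$, $\ell=\log(|\G|/\epsilon)$, $\gamma=(\ell/N)^{1/(1+\delta)}/(3d)$.
\State Set $V_0=I+(N/m)\Pi$, and let $\pi_1$ be uniform on $\G$.
\For{$t=1,2,\dots$}
\State For $G\in\G$, let $\hTheta_t^G=V_{t-1}^{-1}\big(V_0G+\sum_{i<t}w_i[y_i]_\tau X_i\big)$.
\State For $G\in\G$, let $X_t^G$ maximize $\inp X{\hTheta_t^G}+\beta\norm X_{V_{t-1}^{-1}}$ over $X\in\X_t$.
\State Draw $G_t\sim\pi_t$, play $X_t=X_t^{G_t}$ and observe $y_t$.
\State Set $w_t=\min\{1,\alpha/\norm{X_t}_{V_{t-1}^{-1}}\}$ and $V_t=V_{t-1}+w_tX_t\otimes X_t$.
\State With $\Xi_t=\sum_G\pi_t(G)X_t^G\otimes X_t^G$, set $z_t(G)=y_t\inp{X_t^G}{\Xi_t^+X_t}$.
\State Set $\phi_t(G)=\min\{2,2\beta\norm{X_t^G}_{V_{t-1}^{-1}}\}$ and $c_t(G)=\min\{2,4(\gamma\norm{X_t^G}_{\Xi_t^+})^{1+\delta}\}$.
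\State Set $\psi_t(G)=[\gamma z_t(G)]_1+\gamma\phi_t(G)+c_t(G)$ and $\pi_{t+1}(G)\propto\pi_t(G)e^{\psi_t(G)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Several ingredients are borrowed. The regularizer $V_0$ is from~\cite{jun} and the weights $w_t$ are from~\cite{he}. The truncation bias is absorbed into $\beta$ as misspecification is in~\cite{lsw}. The aggregation is Exp4~\cite{auer} with the linear estimates of~\cite{dani}. Clipping these estimates and shifting them by $c_t$ follows~\cite{zhao}, and we analyze the clipping in the manner of Catoni~\cite{catoni}. Exploration bonuses inside exponential weights also appear in policy optimization~\cite{luo}.

\begin{theorem}\label{thm:lowoe}
Let $\epsilon\le1/e$, and let $\Pi$ be an orthogonal projection whose kernel has dimension at most $2dr$. Suppose that $\fnorm{\Pi(\Theta^*-G^*)}\le\zeta$ for some $G^*\in\G$. With probability at least $1-4\epsilon$, the regret of LowOE over at most $N$ rounds is
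\[
\tilde O\big(F(N)+\zeta N+d(\log|\G|)^{1/q}N^{1-1/q}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lowoe}.

\textbf{Total Regret:} Let $\G_0=\{0\}$. For $k\ge1$, let $\G_k$ be a Frobenius $1/N$-net of $\{G:\mathrm{rank}(G)\le k,\ \fnorm G\le1\}$. The matrices of unit norm in this set have an $a$-net of size $(9/a)^{(d_1+d_2+1)k}$~\cite[Lemma 3.1]{cp}. Discretizing the norm as well, we may take $\log|\G_k|=O(dk\log N)$.

\begin{algorithm}[ht]
\caption{Multiscale Subspace Exploration (MUSE)}\label{alg:muse}
\begin{algorithmic}[1]
\Require $\delta$, $\kappa$, $r$, $s$, $\epsilon$.
\For{batches $j=1,2,\dots$, of length $N=2^j$ and with confidence parameter $\epsilon/2^{j+3}$}
\State Choose $k\in\{0,\dots,r\}$ as in Theorem~\ref{thm:main}, and set $n=\lceil\max_{k<i\le r}B_i(N)\rceil$.
\State Play $X_t\sim\D_t$ for $\min\{n,N\}$ rounds. If $n\ge N$, go to the next batch.
\State Compute $\hTheta$ from these rounds by~\eqref{eq:estimator}, with $\hTheta=0$ if $n=0$. Form $\Pi$.
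\State Set $\zeta=1/N+(64/s)\big(\sum_{k<i\le r}\rho_i^4/i^2\big)^{1/2}$.
\State Run LowOE with $N,r,\Pi,\zeta,\G_k$ for the rest of the batch.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:explore} and~\ref{as:bounded}, each of the following holds for all $T$ with probability at least $1-\epsilon$.
\begin{enumerate}
\item[(a)] If $k=0$ in every batch, then
\[
R_T=\tilde O\Big((dr)^{\frac{1+3\delta}{2+2\delta}}T^{\frac1{1+\delta}}
+d^{\frac{2+4\delta}{1+3\delta}}\,r^{\frac{(3\delta-1)_+}{2+6\delta}}\,(T/s)^{\frac{1+\delta}{1+3\delta}}\Big).
\]
\item[(b)] If $k$ is the largest index in $[r]$ with $A_k(N)\le B_k(N)$, or $0$ when there is none, then
\[
R_T=\tilde O(\Rate(T)).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Version (a) has one expert. Given $\Sigma_t$, it runs in polynomial time apart from one maximization of an upper confidence bound over $\X_t$ per round, a step that LOTUS also needs. Version (b) enumerates a net of exponential size. The same proof shows that the choice $k=r$ has regret $\tilde O(A_r)$ and uses neither $s$ nor Assumption~\ref{as:explore}.

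\subsection{MUSE: Unknown Rank}
Start each batch with $n_0=\lceil N^{1/(1+\delta)}\rceil$ extra rounds of exploration. Let $\widetilde\Theta$ be the estimate~\eqref{eq:estimator} from these rounds, and let $\rho$ be the corresponding value of $2\rho_1$. As in~\cite{khl}, we estimate the rank by thresholding. We estimate $s$ too:
\[
\hat r=\#\{i:\sigma_i(\widetilde\Theta)>\rho\},\qquad \hat s=\sigma_{\hat r}(\widetilde\Theta)-\rho .
\]
Then follow lines 2--6 of Algorithm~\ref{alg:muse} with $(\hat r,\hat s)$ until the batch ends. If $\hat r=0$, explore until it ends.

\begin{theorem}\label{thm:unknown}
This algorithm is given none of $r$, $D_{rr}$ and $T$. Both parts of Theorem~\ref{thm:main} hold for it with $s=D_{rr}$, after adding $\tilde O\big((d^{q+1}/D_{rr}^q)^{1+\delta}\big)$ to the bounds.
\end{theorem}

The proof is in Appendix~\ref{app:unknown}. The corresponding bound of~\cite[Theorem 4.4]{khl} contains the term $dr^{3/2}T^{(1+\delta)/(1+2\delta)}$. Theorem~\ref{thm:unknown} shows that at long horizons an unknown rank costs nothing in the exponents of $T$, $d$ or $r$.

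\section{Lower Bounds}
\begin{theorem}\label{thm:lower}
Let $d_1=d_2=d$, $1\le r\le d/2$, $0<s\le1/(2\sqrt r)$ and $T\ge1$. Fix any algorithm, which may know all these parameters.
\begin{enumerate}
\item[(a)] There is an instance with a fixed arm set on which $\E R_T\gtrsim\min\{T,F\}$.
\item[(b)] Let $1\le k<r$ and $d\ge d_0(\delta)$. There is an instance on which $\E R_T\gtrsim\min\{T,A_k,B_k\}$. Its arm sets are functions of the observed history, and each arm has a fixed reward distribution.
\end{enumerate}
These instances have rank $r$ and $D_{rr}\ge s$. They satisfy Assumption~\ref{as:bounded}, and Assumption~\ref{as:explore} with $\kappa=64$, and $\D_t$ is centered and sub-Gaussian with variance parameter $O(d^{-2})$. Consequently, for $r\ge2$ the minimax expected regret is $\Rate(T)$ up to logarithmic factors.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $D_{rr}\le1/\sqrt r$ always holds, the range of $s$ is complete up to a factor of two. Part (a) embeds a linear problem of dimension $r(d-r)$. Part (b) is where the low-rank geometry enters. It rotates $k$ pairs of singular vectors, and this creates a second-order block that determines the best arm. The agent can study the rotation with arms that have constant regret, or the block with arms that carry little information. Costly informative arms were used in~\cite{hao,jang}, and the Bayesian accounting of information is in the spirit of~\cite{lh}.

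The rate~\eqref{eq:minimax} has the following regimes.
\begin{itemize}
\item For $\delta=1$ we have $A_r\le B_r$, so $\Rate(T)\asymp\min\{T,\sqrt{d^3rT}\}$ for every $s$.
\item For $1/3\le\delta<1$ the maximum is at $k=r$, so $\Rate(T)\asymp\min\{T,A_r,F+B_r\}$.
\item For $\delta<1/3$, $A_k$ increases in $k$ and $B_k$ decreases. The maximum is $A_r$ if $A_r\le B_r$, and $B_1$ if $B_1\le A_1$. Otherwise an intermediate rank is hardest, and solving $A_k=B_k$ gives the order $T\big(d^{q+1}/(s^2T)\big)^{q/(q^2-2q+4)}$.
\end{itemize}
For every $\delta<1$, the polynomial-time version is optimal once $T$ is large. As an example, take $\delta=1/2$ with $r\ge2$ and $s$ constant. The minimax regret is $T$ up to $T=d^4$, then $d^{8/5}T^{3/5}$ up to $T=d^{23/2}$, and $d^{5/6}T^{2/3}$ afterwards. The polynomial-time version attains all three, whereas~\eqref{eq:lotus} is at least $d^{3/2}T^{2/3}$.

\section{Conclusions}
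We have improved both terms of the LOTUS bound and identified the minimax regret of LowHTR. For $\delta<1$, the leading term depends on the dimensions only through $dr$, even when the rank is unknown. The unknown subspaces contribute a second term, which can dominate over a long range of horizons.

\textbf{Limitations:} The lower bound for the second term uses arm sets that adapt to the history, and that term may be smaller for a fixed arm set. The lower bound for $F$ uses noise whose conditional law depends on the past. The model of~\cite{khl} allows this, but the bound says nothing about independent noise. Version (b) of MUSE takes exponential time, and we do not claim that the burn-in term of Theorem~\ref{thm:unknown} is optimal. We have not run experiments.

\begin{thebibliography}{99}\small
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
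\bibitem{bl} H. Brascamp and E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.
\bibitem{bubeck} S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{cp} E. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2012.
\bibitem{dani} V. Dani, T. Hayes and S. Kakade. The price of bandit information for online optimization. \emph{NeurIPS}, 2007.
\bibitem{fan} J. Fan, W. Wang and Z. Zhu. A shrinkage principle for heavy-tailed data. \emph{Ann. Statist.}, 2021.
\bibitem{hao} B. Hao, T. Lattimore and M. Wang. High-dimensional sparse linear bandits. \emph{NeurIPS}, 2020.
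\bibitem{he} J. He, D. Zhou, T. Zhang and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.
\bibitem{huang} J. Huang, H. Zhong, L. Wang and L. Yang. Tackling heavy-tailed rewards in reinforcement learning with function approximation. arXiv:2306.06836, 2023.
\bibitem{jang} K. Jang, C. Zhang and K.-S. Jun. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. \emph{ICML}, 2024.
\bibitem{jun} K.-S. Jun, R. Willett, S. Wright and R. Nowak. Bilinear bandits with low-rank structure. \emph{ICML}, 2019.
\bibitem{kang22} Y. Kang, C.-J. Hsieh and T. C. M. Lee. Efficient frameworks for generalized low-rank matrix bandit problems. \emph{NeurIPS}, 2022.
\bibitem{khl} Y. Kang, C.-J. Hsieh and T. C. M. Lee. Low-rank matrix bandits with heavy-tailed rewards. \emph{UAI}, 2024. arXiv:2404.17709.
\bibitem{lh} T. Lattimore and B. Hao. Bandit phase retrieval. \emph{NeurIPS}, 2021.
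\bibitem{lsw} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem{li} Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.
\bibitem{liu} Z. Liu, Y. Kang and T. C. M. Lee. Low-rank single-index bandits with unknown links: from matrices to tensors. arXiv:2609.33025, 2026.
\bibitem{lu} Y. Lu, A. Meisami and A. Tewari. Low-rank generalized linear bandit problems. \emph{AISTATS}, 2021.
\bibitem{luo} H. Luo, C.-Y. Wei and C.-W. Lee. Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. \emph{NeurIPS}, 2021.
\bibitem{meckes} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
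\bibitem{shao} H. Shao, X. Yu, I. King and M. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. \emph{NeurIPS}, 2018.
\bibitem{tajdini} A. Tajdini, J. Scarlett and K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.
\bibitem{tani} N. Tani and F. Futami. Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596, 2026.
\bibitem{tropp} J. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 2011.
\bibitem{yu} M. Yu, Q. Sun and W.-X. Zhou. Low-rank matrix recovery under heavy-tailed errors. \emph{Bernoulli}, 2024.
\bibitem{zhao} C. Zhao, S. Ito and S. Li. Heavy-tailed linear bandits: adversarial robustness, best-of-both-worlds, and beyond. arXiv:2508.13679, 2025.
\end{thebibliography}

\appendix
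\section*{Appendix}
In Appendices~\ref{app:est} and~\ref{app:lowoe}, $\E_t$ is the expectation given the past and $(\X_t,\D_t)$, before $X_t$ is drawn.

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}
We use the matrix Freedman inequality~\cite[Corollary 1.3]{tropp} in the following form. Let $M_t$ be $d_1\times d_2$ martingale differences with $\opnorm{M_t}\le b$. Suppose that $\sum_t\E_tM_tM_t^\top$ and $\sum_t\E_tM_t^\top M_t$ have operator norm at most $v$. Then $\opnorm{\sum_tM_t}\le\sqrt{2vL}+\frac23bL$ with probability at least $1-2de^{-L}$.

Fix $k$, and write $\tau=\tau_k$ and $H_t=\Sigma_t^{-1}X_t$. We have $\E_t[\inp{X_t}{\Theta^*}H_t]=\Theta^*$ and $\fnorm{H_t}\le\kappa^2d^2$. For every matrix $M$,
\begin{equation}\label{eq:second}
\E_t\inp M{H_t}^2=\inp M{\Sigma_t^{-1}M}\le\kappa^2d^2\fnorm M^2 .
\end{equation}
Testing against $M$ of unit norm and using~\eqref{eq:clip} bounds the bias:
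\[
\fnorm{\E_t([y_t]_\tau H_t)-\Theta^*}\le4\kappa d\tau^{-\delta}.
\]
Let $M_t=[y_t]_\tau H_t-\E_t([y_t]_\tau H_t)$. For a unit vector $u$, \eqref{eq:clip} and~\eqref{eq:second} give
\[
u^\top\E_t(M_tM_t^\top)u\le4\tau^{1-\delta}\sum_j\E_t\inp{ue_j^\top}{H_t}^2\le4\tau^{1-\delta}\kappa^2d^3,
\]
and the same holds for $M_t^\top M_t$. So we may take $b=2\tau\kappa^2d^2$ and $v=4n\tau^{1-\delta}\kappa^2d^3$. Since $d/n=\tau^{-1-\delta}/k$, with probability at least $1-\epsilon/d$,
\[
\Big\lVert\frac1n\sum_tM_t\Big\rVert_{\mathrm{op}}
\le\sqrt{8L}\,\frac{\kappa d\tau^{-\delta}}{\sqrt k}+\frac{4L\kappa^2d\tau^{-\delta}}{3k}
\le\frac{5\kappa^2Ld\tau^{-\delta}}{\sqrt k}.
\]
Adding the bias and using $\tau^{-\delta}=(dk/n)^{1/q}$, we get $\norm{Z_k-\Theta^*}_{(k)}\le0.9\rho_k$. A union bound over $k$ proves the first claim, as $\rho_1\le\rho_k$. On the same event,
$\sqrt k\,\sigma_k(\hTheta-\Theta^*)\le\norm{\hTheta-\Theta^*}_{(k)}\le2\rho_k$. \qed

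\section{Proof of Lemma~\ref{lem:residual}}\label{app:residual}
Recall Weyl's inequalities $\sigma_{i+j-1}(M+M')\le\sigma_i(M)+\sigma_j(M')$ and $\sigma_{i+j-1}(MM')\le\sigma_i(M)\sigma_j(M')$. Let $\Delta=\hTheta-\Theta^*$. Since $\Theta^*$ has rank $r$,
\[
\sigma_j(Q_1\hTheta)=\sigma_{r+j}(\hTheta)\le\sigma_j(\Delta).
\]
From $Q_1\Theta^*=Q_1\hTheta-Q_1\Delta$ we get $\sigma_{2j-1}(Q_1\Theta^*)\le2\sigma_j(\Delta)$. The same bound holds for $\Theta^*Q_2$. Now
\[
\Pi\Theta^*=(Q_1\Theta^*)\,(\Theta^*)^+\,(\Theta^*Q_2),\qquad\opnorm{(\Theta^*)^+}=1/D_{rr},
\]
and the multiplicative inequality gives the first claim. For the second, take $j=\lceil i/4\rceil$. Then $4j-3\le i$ and $i/4\le j\le i$, so $\sigma_i(\Pi\Theta^*)\le16\rho_j^2/(js)\le64\rho_i^2/(is)$. \qed

\section{Proof of Theorem~\ref{thm:lowoe}}\label{app:lowoe}
All sums over $t$ have at most $N$ terms.

\subsection{The Sum of the Widths}
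Apply Hadamard's inequality to $V_t$ in an orthonormal eigenbasis of $\Pi$. The kernel of $\Pi$ has dimension at most $m$, and $\mathrm{tr}(V_t-V_0)\le N$. Therefore
\[
\log\frac{\det V_t}{\det V_0}\le m\log(1+N)+\frac mN\cdot N=\Gamma .
\]
Let $x_t=\norm{X_t}_{V_{t-1}^{-1}}\le1$ and $a_t=w_tx_t^2=\min\{x_t^2,\alpha x_t\}$. The determinant lemma gives $\sum_t\log(1+a_t)\le\Gamma$. We have $w_t\norm{X_t}_{V_t^{-1}}^2=a_t/(1+a_t)\le\log(1+a_t)$. Also $a_t\le2\log(1+a_t)$ and $x_t\le\alpha+a_t/\alpha$. Hence
\begin{equation}\label{eq:widths}
\sum_tw_t\norm{X_t}_{V_t^{-1}}^2\le\Gamma,\qquad\sum_tx_t\le N\alpha+2\Gamma/\alpha=3\sqrt{N\Gamma}.
\end{equation}

\subsection{The Correct Expert is Optimistic}
Write $[y_t]_\tau=\inp{X_t}{\Theta^*}+b_t+\xi_t$, where $\xi_t=[y_t]_\tau-\E([y_t]_\tau\mid\F_t)$. With $S_t=\sum_{i\le t}w_i\xi_iX_i$,
\begin{equation}\label{eq:decomp}
V_t(\hTheta_{t+1}^{G^*}-\Theta^*)=V_0(G^*-\Theta^*)+\sum_{i\le t}w_ib_iX_i+S_t .
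\end{equation}
We bound each term in the norm $\norm\cdot_{V_t^{-1}}$. The first is at most $\norm{G^*-\Theta^*}_{V_0}\le2+\zeta\sqrt{N/m}$. For the second, Cauchy--Schwarz gives $\sum_iw_ib_i\inp{X_i}M\le(\sum_iw_ib_i^2)^{1/2}\norm M_{V_t}$ for all $M$. By~\eqref{eq:clip}, its norm is at most $4\sqrt N\tau^{-\delta}$.

For the third we use the potential of Pinelis~\cite{pinelis}. On a Euclidean space, the Hessian of $f(a)=\cosh\norm a$ is at most $f(a)I$, and $f(a+\theta u)\le e^\theta f(a)$ for $\norm u\le1$ and $\theta\ge0$. Since $\int_0^1(1-\theta)e^\theta d\theta<1$, Taylor's formula gives
\[
f(a+u)\le f(a)(1+\norm u^2)+\inp{\nabla f(a)}u\qquad\text{for }\norm u\le1 .
\]
Take $\lambda=\sqrt N/(2\tau\Gamma)$, $a=\lambda V_t^{-1/2}S_{t-1}$ and $u=\lambda w_t\xi_tV_t^{-1/2}X_t$. Then $a$ is $\F_t$-measurable and $\norm a\le\lambda\norm{S_{t-1}}_{V_{t-1}^{-1}}$. Also $\E(u\mid\F_t)=0$ and $\norm u\le2\lambda\tau\alpha=\Gamma^{-1/2}\le1$. By~\eqref{eq:clip} and $w_t^2\le w_t$,
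\[
\cosh\big(\lambda\norm{S_t}_{V_t^{-1}}\big)\exp\Big(-4\lambda^2\tau^{1-\delta}\sum_{i\le t}w_i\norm{X_i}_{V_i^{-1}}^2\Big)
\]
is a nonnegative supermartingale starting at $1$. With probability at least $1-\epsilon$ it never exceeds $1/\epsilon$. In that case, \eqref{eq:widths} and $\tau\Gamma=N\tau^{-\delta}$ give
\[
\norm{S_t}_{V_t^{-1}}\le L/\lambda+4\lambda\tau^{1-\delta}\Gamma=(2L+2)\sqrt N\tau^{-\delta}.
\]
By~\eqref{eq:decomp}, $\norm{\hTheta_t^{G^*}-\Theta^*}_{V_{t-1}}\le\beta$ for all $t$ on this event. Define
\[
\mu_t(G)=\inp{X_t^G}{\Theta^*},\qquad g_t(G)=\mu_t(G)+\phi_t(G)\in[-1,3].
\]
The choice of $X_t^{G^*}$ shows that no arm has mean reward above $\mu_t(G^*)+2\beta\norm{X_t^{G^*}}_{V_{t-1}^{-1}}$. No arm has mean reward above $\mu_t(G^*)+2$ either. So the optimal mean reward is at most $g_t(G^*)$, and the regret is at most
\begin{equation}\label{eq:split}
\sum_t\big(g_t(G^*)-g_t(G_t)\big)+\sum_t\phi_t(G_t).
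\end{equation}
By~\eqref{eq:widths} and $q\ge2$, the second sum is at most $6\beta\sqrt{N\Gamma}=\tilde O(F(N)+\zeta N)$.

\subsection{Aggregating the Experts}
If $|\G|=1$, the first sum in~\eqref{eq:split} vanishes. If $|\G|\ge2$ and $\ell>N$, the theorem follows from the trivial bound $2N$. Assume from now on that $|\G|\ge2$ and $\ell\le N$, so that $\gamma\le1/3$.

Every $X_t^G$ lies in the range of $\Xi_t$, because $\pi_t(G)>0$. Hence $\E_tz_t(G)=\mu_t(G)$. By Jensen's inequality,
\[
\E_t|z_t(G)|^{1+\delta}\le4\big(\E_t\inp{X_t^G}{\Xi_t^+X_t}^2\big)^{\frac{1+\delta}2}=4\norm{X_t^G}_{\Xi_t^+}^{1+\delta}.
\]
We claim that
\[
\E_t\exp\big(\pm[\gamma z_t(G)]_1\big)\le\exp\big(\pm\gamma\mu_t(G)+c_t(G)\big).
\]
This is immediate when $c_t(G)=2$. Otherwise it follows from $e^{[x]_1}\le1+x+|x|^{1+\delta}$, which one checks separately for $|x|\le1$, $x>1$ and $x<-1$. Consequently,
\begin{equation}\label{eq:mgf}
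\E_te^{\gamma g_t(G)-\psi_t(G)}\le1,\qquad
\E_te^{\psi_t(G)}\le e^{\gamma g_t(G)+2c_t(G)}\le1+\gamma g_t(G)+9\gamma^2+73c_t(G).
\end{equation}
The last step uses $|\gamma g_t(G)|\le1$ and $e(e^{2x}-1)\le73x$ on $[0,2]$.

Since $\sum_G\pi_t(G)\norm{X_t^G}_{\Xi_t^+}^2=\mathrm{rank}(\Xi_t)\le d^2$, we have $\sum_G\pi_t(G)c_t(G)\le4(\gamma d)^{1+\delta}\le4\ell/N$. Also $\gamma^2\le\ell/N$. Put $\bar g_t=\sum_G\pi_t(G)g_t(G)$ and $P_t=\sum_G\pi_t(G)e^{\psi_t(G)}$. Then
\[
\E_tP_t\le\exp(\gamma\bar g_t+301\ell/N).
\]
This inequality and the first part of~\eqref{eq:mgf} each define a nonnegative supermartingale. With probability at least $1-2\epsilon$, therefore,
\[
\gamma\sum_tg_t(G^*)\le\sum_t\psi_t(G^*)+\log\frac1\epsilon,\qquad
\sum_t\log P_t\le\gamma\sum_t\bar g_t+301\ell+\log\frac1\epsilon .
\]
The update rule gives $\sum_t\psi_t(G^*)\le\log|\G|+\sum_t\log P_t$. Combining the three inequalities,
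\[
\sum_t\big(g_t(G^*)-\bar g_t\big)\le303\ell/\gamma=909\,d\,\ell^{1/q}N^{1-1/q}.
\]
By the Azuma--Hoeffding inequality, $\sum_t(\bar g_t-g_t(G_t))\le\sqrt{8N\ell}\le3\ell^{1/q}N^{1-1/q}$ with probability at least $1-\epsilon$. Substituting in~\eqref{eq:split} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Apply Theorems~\ref{thm:est} and~\ref{thm:lowoe} conditionally on the history at the start of each phase. The failure probabilities sum to at most $\sum_j5\epsilon/2^{j+3}<\epsilon$. We show that, outside these failures, a batch of length $N$ has regret
\begin{equation}\label{eq:batch}
\tilde O\Big(\min\Big\{N,\;F(N)+A_k(N)+\max_{k<i\le r}B_i(N)\Big\}\Big).
\end{equation}
Each round costs at most $2$. This gives the bound $2N$, and it shows that exploration costs at most $2n\le2+2\max_{k<i\le r}B_i(N)$. It remains to treat exploitation when $n<N$.

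The matrix $\Pi\Theta^*$ has rank at most $r$ and Frobenius norm at most $1$. Let $G^*\in\G_k$ be nearest to its best approximation of rank $k$. By Lemma~\ref{lem:residual},
\[
\fnorm{\Pi(\Theta^*-G^*)}\le\fnorm{\Pi\Theta^*-G^*}\le\frac1N+\Big(\sum_{k<i\le r}\sigma_i(\Pi\Theta^*)^2\Big)^{1/2}\le\zeta .
\]
For $k=r$ the sum is empty and no estimate is needed. Thus Theorem~\ref{thm:lowoe} applies, and gives $\tilde O(F(N)+\zeta N+A_k(N))$. For $k<i\le r$ we have $n\ge B_i(N)$, so~\eqref{eq:fixed} yields
\[
\frac{N\rho_i^2}{s\sqrt i}=100\kappa^4L^2\,\frac{Nd^2}{s\sqrt i}\Big(\frac{di}n\Big)^{2/q}\le100\kappa^4L^2B_i(N).
\]
Hence $\zeta N\le1+6400\kappa^4L^2(\sum_{i\le r}1/i)^{1/2}\max_{k<i\le r}B_i(N)$, which proves~\eqref{eq:batch}.

For (a), take $k=0$. The maximum of $B_i$ is at $i=r$ if $\delta\ge1/3$, and at $i=1$ otherwise. For (b), the choice of $k$ gives $A_k=\min\{A_k,B_k\}$ if $k\ge1$, and $B_i=\min\{A_i,B_i\}$ for all $i>k$. So~\eqref{eq:batch} is $\tilde O(\Rate(N))$.

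Finally, $O(\log(2T))$ batches start by time $T$, and each has $N\le2T$. Both rates are nondecreasing and at most double when the horizon doubles. Summing over the batches proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}
The extra estimates raise the total failure probability to at most $\sum_j6\epsilon/2^{j+3}<\epsilon$. Outside the failures, $\opnorm{\widetilde\Theta-\Theta^*}\le\rho$ in every batch. The extra exploration costs $2n_0=O(F(N))$.

Suppose that $\rho\le D_{rr}/4$. Weyl's inequality gives $\sigma_r(\widetilde\Theta)\ge3\rho$ and $\sigma_{r+1}(\widetilde\Theta)\le\rho$. So $\hat r=r$ and $D_{rr}/2\le\hat s\le D_{rr}$, and the batch obeys the bound of Appendix~\ref{app:main} with $s=D_{rr}$, up to a constant.

If instead $\rho>D_{rr}/4$, then $N^{1/(1+\delta)}\le n_0\le d(80\kappa^2Ld/D_{rr})^q$. The batch lengths are distinct powers of two, so the batches of this kind contain $\tilde O((d^{q+1}/D_{rr}^q)^{1+\delta})$ rounds in all. Each round costs at most $2$. \qed

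\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Preliminaries}
We draw $\Theta^*$ from a prior $\nu_1$ and bound the average regret, so we may assume that the agent is deterministic. Let $\nu_t$ be the posterior before round $t$, defined recursively by Bayes' formula (and set to $\nu_1$ on histories of zero likelihood). It is a function of the observed history alone. An environment that uses $\nu_t$ is therefore well defined for each fixed $\Theta^*$, and arm sets computed from $\nu_t$ reveal nothing new.

Let $\I$ be the mutual information between $\Theta^*$ and the history of all $T$ rounds. Then $\E\,\KL(\nu_t\Vert\nu_1)\le\I$ for $t\le T$. We will use a standard consequence of the Donsker--Varadhan formula. If $\E_{\nu_1}e^{\lambda(f-\E_{\nu_1}f)}\le e^{\lambda^2a^2/2}$ for all $\lambda$, then
\begin{equation}\label{eq:dv}
\E_{\nu_t}f\le\E_{\nu_1}f+a\sqrt{2\KL(\nu_t\Vert\nu_1)} .
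\end{equation}

Both constructions use the same noise. Let $v$ have density $qv^{q-1}$ on $[0,1]$, drawn afresh in each round. For $|u|\le1/3$ define
\[
Y(u)=\frac{2\,\mathrm{sign}(u)}{3q}\,v^{1-q}\,\mathbf 1\Big\{\frac{3|u|}2\le v\le3|u|\Big\}.
\]

\begin{lemma}\label{lem:noise}
For fixed $u$, we have $\E Y(u)=u$ and $\E|Y(u)-u|^{1+\delta}\le1$. If $u$ is random, independent of $v$, and $\E|u|^{q+1}\le h^{q+1}$, then the mutual information between $u$ and $Y(u)$ is at most $Ch^q$.
\end{lemma}
\begin{proof}
The mean follows by integration. Since $(q-1)(1+\delta)=q$ and $q\ge2$,
\[
\E|Y(u)|^{1+\delta}\le\Big(\frac2{3q}\Big)^{1+\delta}q\log2\le2^{-(1+\delta)}.
\]
So the $L_{1+\delta}$ norm of $Y(u)-u$ is at most $1/2+1/3$.

For the last claim we may assume $0<h\le1/3$. A nonzero output is equivalent to the pair $(\mathrm{sign}(u),v)$. Let $Q$ put mass $1-h^q$ on the output $0$ and, for each sign, density $\frac12h^{q-1}e^{-v/h}$ on $v>0$. At a nonzero output, the likelihood ratio of $Y(u)$ against $Q$ is $2q(v/h)^{q-1}e^{v/h}\le2qe^{3q|u|/h}$. Such an output has probability at most $(3|u|)^q$. Thus
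\[
\KL\big(\mathrm{law}(Y(u))\Vert Q\big)\le-\log(1-h^q)+(3|u|)^q\big(\log(2q)+3q|u|/h\big).
\]
The average over $u$ bounds the mutual information, and it is at most $Ch^q$.
\end{proof}

\subsection{Proof of Part (a)}
Let $m=r(d-r)\ge dr/2$ and $\gamma=c\min\{m^{-1/2},(m/T)^{1/q}\}$, with a small constant $c\le1/8$. Let $M\in\R^{r\times(d-r)}$ have independent $N(0,\gamma^2)$ entries, conditioned on $\fnorm M\le2\gamma\sqrt m$. Set
\[
\Theta^*=\begin{pmatrix}sI_r&M\\0&0\end{pmatrix}.
\]
This matrix has rank $r$, $D_{rr}\ge s$ and $\fnorm{\Theta^*}^2\le1/4+1/16$. A standard Gaussian vector in $\R^m$ has norm above $2\sqrt m$ with probability at most $1/4$. By Chernoff's bound, it has norm below $\sqrt m/4$ with probability at most $2/5$. Hence $\E\fnorm M\ge\gamma\sqrt m/12$.

Write $X^\circ$ for the upper right $r\times(d-r)$ block of $X$. The arms are all $X$ such that $X^\circ$ and the rest of $X$ each have Frobenius norm at most $1/2$. Take $\D_t$ uniform on the Frobenius sphere of radius $1/2$. It is centered and sub-Gaussian, with $\Sigma_t=I/(4d^2)$. The reward is
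\[
y_t=\inp{X_t}{\E_{\nu_t}\Theta^*}+Y(u_t),\qquad u_t=\inp{X_t^\circ}{M-\E_{\nu_t}M}.
\]
Since $|u_t|\le1/4$, Lemma~\ref{lem:noise} shows that the noise is admissible for every $M$.

Given the past, the likelihood of $y_t$ is log-concave in $M$. Indeed, $u_t$ is affine in $M$. The likelihood of $Y(u_t)=0$ is $1-(1-2^{-q})(3|u_t|)^q$, which is positive and concave. The likelihood of a nonzero value is a multiple of the indicator that $u_t$ lies in an interval. So every $\nu_t$ has a density equal to $e^{-\fnorm M^2/(2\gamma^2)}$ times a log-concave function.

Under any such density, a linear functional of unit norm has variance at most $\gamma^2$~\cite{bl}. Exponential tilting preserves the class, so the logarithmic moment generating function of the functional has second derivative at most $\gamma^2$. The centered functional is thus sub-Gaussian with variance parameter $\gamma^2$. In particular $\E_{\nu_t}|u_t|^{q+1}\le(C\gamma)^{q+1}$. Lemma~\ref{lem:noise} and the chain rule give $\I\le CT\gamma^q\le Cc^qm$.

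The prior is centered, so~\eqref{eq:dv} and Jensen's inequality give $\E\inp{X_t^\circ}M\le\frac\gamma2\sqrt{2\I}$. The regret in round $t$ is at least $\frac12\fnorm M-\inp{X_t^\circ}M$. For small $c$ we conclude that
\[
\E R_T\ge\frac{T\gamma}2\Big(\frac{\sqrt m}{12}-\sqrt{2\I}\Big)\gtrsim T\gamma\sqrt m\gtrsim\min\{T,F\}.
\]

\subsection{Proof of Part (b)}
\textbf{The parameter.} Let $J=\min\{T,A_k,B_k\}$ and $\zeta=cJ/T$, with a small constant $c\le1/4$. Put $n=d-r\ge d/2$ and $b^2=\zeta/(s\sqrt k)$. Let $U,V\in\R^{n\times k}$ be the first $k$ columns of two independent Haar matrices in $SO(n)$. Define
\[
\Theta^*=\mathrm{diag}\left(\frac12,\;sI_{r-1-k},\;s\begin{pmatrix}I_k\\bU\end{pmatrix}\begin{pmatrix}I_k\\bV\end{pmatrix}^{\!\top}\right),\qquad W=\frac{UV^\top}{\sqrt k}.
\]
The last block has $k$ nonzero singular values, all equal to $s+\zeta/\sqrt k$. So $\Theta^*$ has rank $r$, $D_{rr}\ge s$, and $\fnorm{\Theta^*}^2\le1/4+(s\sqrt r+\zeta)^2<1$. Its lower right $n\times n$ block is $\zeta W$, and $\fnorm W=1$. With $\Theta_0=\mathrm{diag}(\frac12,sI_{r-1},0)$ and $\Delta=\Theta^*-\Theta_0$, we have
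\[
\omega^2:=\fnorm\Delta^2=2\zeta s\sqrt k+\zeta^2\le1 .
\]

\textbf{Concentration.} We use~\cite[Theorem 5.17]{meckes}: a function $f$ on $SO(n)\times SO(n)$ that is $a$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics satisfies $\P(f\ge\E f+x)\le e^{-(n-2)x^2/(24a^2)}$. So $f-\E f$ is sub-Gaussian with variance parameter $Ca^2/d$.

Fix $M\in\R^{n\times n}$ with $\fnorm M=1$. Given $V$, the variable $\inp MW=\inp{MV}U/\sqrt k$ is centered and has $L_{q+1}$ norm at most $C\fnorm{MV}/\sqrt{dk}$. The function $V\mapsto\fnorm{MV}$ is $1$-Lipschitz with second moment $k/n$, so its $L_{q+1}$ norm is at most $C\sqrt{k/d}$. Thus $\inp MW$ has $L_{q+1}$ norm at most $C/d$. The same is true of a unit linear functional of a uniform point on the unit sphere $\mathbb S$ of $\R^{d\times d}$. Fix $C_0$ so that both norms are at most $C_0/(2d)$.

\textbf{The arms.} Let $\mathcal W$ be the support of the prior law of $W$. Define
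\begin{align*}
K_t&=\big\{W'\in\mathcal W:\ \E_{\nu_t}|\inp{W'}W|^{q+1}\le(C_0/d)^{q+1}\big\},\\
E_t&=\big\{Z\in\mathbb S:\ \E_{\nu_t}|\inp Z\Delta|^{q+1}\le(C_0\omega/d)^{q+1}\big\}.
\end{align*}
Both sets are compact and symmetric about the origin. Whatever $\nu_t$ is, Fubini's theorem and Markov's inequality show that $K_t$ has prior probability at least $1/2$ and that $E_t$ has uniform measure at least $1/2$. The arm set and the reward are
\[
\X_t=\big\{\tfrac12\mathrm{diag}(1,0_{r-1},W'):W'\in K_t\big\}\cup\tfrac18E_t,\qquad
y_t=\inp{X_t}{\Theta_0}+Y(\inp{X_t}\Delta).
\]
Every arm has $|\inp X\Delta|\le1/8$, so the noise is admissible by Lemma~\ref{lem:noise}.

Let $\D_t$ be uniform on $\frac18E_t$. It is centered. Its density with respect to the uniform law on $\frac18\mathbb S$ is at most $2$, so it is sub-Gaussian with variance parameter $O(d^{-2})$. A unit linear functional of a uniform point on $\mathbb S$ has density at most $d/\sqrt{2\pi}$, so it lies in $[-\frac1{4d},\frac1{4d}]$ with probability at most $1/4$. Conditionally on $E_t$, this probability is at most $1/2$. Hence $\Sigma_t\succeq I/(2048d^2)$, and Assumption~\ref{as:explore} holds with $\kappa=64$.

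\textbf{The information.} Let $m_t=\max_{W'\in K_t}\inp{W'}W\ge0$. The best arm has mean reward $\frac14+\frac\zeta2m_t$, while an arm in $\frac18E_t$ has mean reward at most $\frac18$. Let $n_e$ be the expected number of rounds with $X_t\in\frac18E_t$. Then $\E R_T\ge n_e/8$. If $n_e>J$ we are done, so assume $n_e\le J\le B_k$. Lemma~\ref{lem:noise}, the definitions of $K_t$ and $E_t$, and the chain rule give
\[
\I\le CT(\zeta/d)^q+Cn_e(\omega/d)^q\le CT(\zeta/d)^q+CB_k\big(\zeta s\sqrt k/d^2\big)^{q/2}.
\]
From $\zeta\le cA_k/T$ we get $T(\zeta/d)^q\le c^qdk$. From $\zeta\le cB_k/T$ and~\eqref{eq:fixed} we get $\zeta s\sqrt k/d^2\le c(dk/B_k)^{2/q}$. Since $q\ge2$,
\begin{equation}\label{eq:info}
\I\le Cc\,dk .
\end{equation}

\textbf{The regret.} It remains to show that $K_t$ still contains a good arm. Fix the history, and let $f$ be the Frobenius distance from $W$ to $K_t$. It is a $\sqrt{2/k}$-Lipschitz function of $(U,V)$, so under the prior it is sub-Gaussian about its mean with variance parameter $C/(dk)$. It vanishes with prior probability at least $1/2$, and therefore $\E_{\nu_1}f\le C/\sqrt{dk}$. We have $m_t\ge1-f$. By~\eqref{eq:dv}, Jensen's inequality and~\eqref{eq:info},
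\[
\E m_t\ge1-\frac C{\sqrt{dk}}-C\sqrt{\frac{\I}{dk}}\ge\frac34,
\]
provided that $c$ is small and $d\ge d_0(\delta)$.

An arm in $\frac18E_t$ has regret at least $\frac\zeta2m_t$. The arm indexed by $W'\in K_t$ has regret $\frac\zeta2(m_t-\inp{W'}W)$, and $\E_{\nu_t}\inp{W'}W\le C_0/d$ by the definition of $K_t$. Taking $d_0\ge4C_0$, we obtain
\[
\E R_T\ge\frac{T\zeta}2\Big(\frac34-\frac{C_0}d\Big)\ge\frac{cJ}4 .
\]

\subsection{The Minimax Rate}
Let $r\ge2$. Since $A_r\le2A_{r-1}$ and $B_r\le2B_{r-1}$, omitting $k=r$ changes the maximum in~\eqref{eq:minimax} by a factor of at most $2$. For $d\ge d_0(\delta)$, parts (a) and (b) therefore give an instance with $\E R_T\gtrsim\Rate(T)$. For $d<d_0(\delta)$ we have $A_k\le\sqrt{d_0}\,F$, and part (a) suffices. Theorem~\ref{thm:main}(b) with $\epsilon=1/(2T)$, together with $R_T\le2T$, gives the matching upper bound in expectation. \qed

\end{document}
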